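# Two-Layer LSNN Approximation for Linear Advection-Reaction Equations: The Cost of a Non-constant Jump across a Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Choi, and Liu extended the error analysis of the least-squares ReLU neural network (LSNN) method to jumps that vary along the interface, without bounding the size of the network. We determine the cost of such a jump for a constant velocity and a hyperplane interface in $\mathbb R^d$. With three layers, the discontinuity costs two neurons beyond those needed for its amplitude. With two layers, $n$ neurons, and unrestricted weights, the optimal graph-norm rate for amplitudes of Hölder–Zygmund smoothness $1+s$ is
$$n^{-\min\{s/(d-1),\ (2s+1)/(2d),\ 1\}}.$$
The bounds match up to constants, except that the upper bound loses an arbitrarily small power at $s=(d-1)/2$ and $s=d-1/2$. Between these values the rate is strictly worse than for the amplitude alone, although the step alone needs only two neurons. For each $s$, one problem with piecewise constant inflow data attains the lower bound for all $n$. For $d=2$ we also prove a direct theorem and a nearly matching interior inverse theorem for individual jumps.

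## 1. Introduction

A discontinuity in the inflow data of a linear advection-reaction equation travels along streamlines, and the reaction changes its height on the way. A numerical method must resolve both the interface and this varying amplitude.

The LSNN method [2, 3] minimizes a least-squares functional over ReLU neural network (NN) functions. Its error is governed by best approximation in the graph norm. For a constant jump across a hyperplane, two neurons in one hidden layer give any accuracy [2]. Cai, Choi, and Liu [4] treated non-constant jumps by splitting the solution into a continuous part and a part $\chi$ that is cylindrical on one side of the interface and zero on the other. They approximate $\chi$ with $\lceil\log_2(d+1)\rceil+1$ layers and an unspecified number of neurons, and conclude that the continuous part essentially determines the error. It has since been shown that three layers represent every ReLU NN function [1]. This leaves the questions of size and of two layers.

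For two layers, rates on Sobolev classes are studied in [8, 12], and rates on critical Besov classes under a coefficient budget in [15]. The closest earlier work is by Candès [5]. He showed that an $H^s(\mathbb R^d)$ function cut by a half-space retains the $L^2$ ridgelet rate $n^{-s/d}$, which suggests that a flat cut is harmless for ridge functions. The amplitude of a jump, however, depends on only $d-1$ variables, so the exponent to be retained is $s/(d-1)$.

The main purpose of this paper is to show that two layers retain this exponent only up to the value $1/2$, and to find what replaces it (Theorems 3.1 and 3.2). The new exponent $(2s+1)/(2d)$ is not explained by metric entropy, since the class of jumps is a Hölder ball in $d-1$ variables. It occurs in a problem whose continuous part is zero. In two dimensions, Theorem 3.4 shows that the loss affects individual jumps as well as the worst case. For $1/2<r<1$, the rate $n^{-r}$ corresponds to Besov smoothness $2r+1/2$ of the amplitude, compared with $r+1$ without the cut.

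For the lower bounds, we associate with a network of $n$ neurons a Toeplitz matrix of rank at most $n$. The cut tensors the matrix of the amplitude with a nearly triangular matrix whose singular values decay like $1/i$. This produces the threshold $1/2$. The rank bound goes back to Kronecker, and frequency-by-frequency lower bounds for free ridge approximation to Oskolkov [9]. We control cancellation between large weights by summation by parts on a generic line, a device used by Zhu and Ren [16], who also use a matrix rank test. The upper bounds use ridgelet-type expansions in the spirit of [5, 12].

Section 2 fixes the setting and treats three or more layers. Section 3 contains the two-layer estimates, Section 4 the extremal problem, and Section 5 concluding remarks. The longer proofs are in two appendices.

## 2. Problem formulation and the LSNN method

Let $d\ge2$, $m=d-1$, $\Omega=(-1,1)^d$, and $Q=(-1,1)^m$. Write $z=(x,y)$ with $x=(x_1,x')\in\mathbb R^m$, and put $\bar z=(x',y)$. The variable $x'$ is absent when $d=2$. The velocity $\boldsymbol\beta$ is the unit vector in the $y$ direction, and we consider
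$$u_y+\gamma u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma_-=\{y=-1\}.\tag{2.1}$$
The graph norm and the least-squares functional are
$$\|v\|_{\boldsymbol\beta}^2=\|v\|_{L^2(\Omega)}^2+\|v_y\|_{L^2(\Omega)}^2,\qquad \mathcal L(v)=\|v_y+\gamma v\|_{L^2(\Omega)}^2+\|v-g\|_{L^2(\Gamma_-)}^2 .$$
For bounded $\gamma$, Gronwall's inequality and the trace inequality on each streamline give
$$\mathcal L(v)\asymp\|u-v\|_{\boldsymbol\beta}^2.\tag{2.2}$$

For an amplitude $a$ with $a,a_y\in L^2(Q)$, set
$$\chi_a(z)=a(\bar z)\,\mathbf 1_{\{x_1<0\}}.$$
This is the cylindrical discontinuous part considered in [4]. If $a\in C^1(\bar Q)$ is positive and $a(x',-1)=1$, then $\chi_a$ solves (2.1) with
$$\gamma=-a_y/a,\qquad g=\mathbf 1_{\{x_1<0\}},\tag{2.3}$$
and the continuous part vanishes.

Let $\sigma(t)=\max\{t,0\}$. Let $\mathcal M(L,n)$ be the set of ReLU NN functions with $L$ layers, of which $L-1$ are hidden, and at most $n$ hidden neurons. Weights are unrestricted. Define
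$$E_{L,n}(u)=\inf_{v\in\mathcal M(L,n)}\|u-v\|_{\boldsymbol\beta},\qquad E_n=E_{2,n},\qquad E_0(u)=\|u\|_{\boldsymbol\beta}.$$
Let $e_{L,n}(a)$ be the corresponding error on $Q$, for networks of the variable $\bar z$.

From three layers on, a standard gating argument removes the cost of the cut.

**Proposition 2.1.** *For $L\ge2$ we have $e_{L,n}(a)\le E_{L,n}(\chi_a)$. For $L\ge3$ we also have $E_{L,n+L-1}(\chi_a)\le e_{L,n}(a)$.*

*Proof.* For the first inequality, restrict a network to each value of $x_1\in(-1,0)$ and integrate.

For the second, write a network on $Q$ as $v=c_0+\sum c_i\sigma(h_i)$, where the $h_i$ are the inputs of the last hidden layer. Carry $\sigma(x_1)$ through the first $L-2$ hidden layers and set
$$v_M=c_0\,\sigma(1-M\sigma(x_1))+\sum c_i\,\sigma(h_i-M\sigma(x_1)).$$
Then $v_M=v$ for $x_1<0$ and $v_M=0$ for $x_1>C/M$. Both $v_M$ and $\partial_yv_M$ are bounded independently of $M$. Let $M\to\infty$. ∎

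## 3. Error estimates

Let $\mathcal C^{s}=B^s_{\infty,\infty}$ be the Hölder–Zygmund space, which is the usual Hölder space for noninteger $s$. Standard facts about Besov spaces can be found in [14]. Put
$$r_*(s)=\min\Big\{\frac{s}{d-1},\ \frac{2s+1}{2d},\ 1\Big\}.$$

**Theorem 3.1.** *Let $s>0$ and $a\in\mathcal C^{1+s}(Q)$. For all $n\ge1$, with $C=C(d,s)$,*
$$E_n(\chi_a)\le C\|a\|_{\mathcal C^{1+s}}\,n^{-r_*(s)}\qquad\text{if } s\notin\{\tfrac{d-1}2,\ d-\tfrac12\},$$
$$e_{2,n}(a)\le C\|a\|_{\mathcal C^{1+s}}\,n^{-\min\{s/(d-1),1\}}\qquad\text{if } s\ne d-1 .$$
*At the excluded values of $s$, the bounds hold with every smaller exponent, with $C$ depending also on that exponent.*

The proof is in Appendix A. The next theorem is proved in Section 4.

**Theorem 3.2.** *For every $d\ge2$ and $s>0$ there are $c>0$ and a positive $a\in\mathcal C^{1+s}(\bar Q)$ with $a(x',-1)=1$ such that*
$$E_n(\chi_a)\ge c\,n^{-r_*(s)}\qquad\text{for all }n\ge1 .$$

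**Corollary 3.3.** *Let $(d-1)/2<s<d-1/2$. There is $\gamma\in\mathcal C^s$, independent of $x_1$, such that problem (2.1) with $g=\mathbf 1_{\{x_1<0\}}$ satisfies*
$$\inf_{v\in\mathcal M(2,n)}\mathcal L(v)^{1/2}\asymp E_n(u)\asymp n^{-(2s+1)/(2d)}.$$
*If $g$ is replaced by $1$, or if networks of structure $d$–$(n+1)$–$2$–$1$ are used, every exponent below the larger number $\min\{s/(d-1),1\}$ is attained.*

*Proof.* Use (2.2), (2.3), and the two theorems. For $g=1$ the solution is $a$. For three layers, write a two-layer approximation $v$ of $a$ as $\sigma(v+C)-C$ on $Q$ and gate it as in Proposition 2.1. ∎

These three-layer networks have $O(n)$ parameters, so the separation also holds when parameters are counted.

We turn to individual jumps. For $r>0$ define
$$\frac1{\tau(r)}=r+\frac12,\qquad \alpha(r)=\max\Big\{(d-1)r,\ dr-\frac12\Big\}.$$
When $d=2$, write $\mathcal B_r=B^{1+\alpha(r)}_{\tau(r),\tau(r)}$. Its smoothness index is $r+1$ for $r\le1/2$ and $2r+1/2$ for $r\ge1/2$.

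**Theorem 3.4.** *Let $d=2$, $a\in H^1(-1,1)$, and $0<r<1$.*

1. *If $r\ne1/2$ and $a\in\mathcal B_r(-1,1)$, then $E_n(\chi_a)=O(n^{-r})$.*
2. *If $E_n(\chi_a)=O(n^{-r})$, then $a\in\mathcal B_{r'}$ locally in $(-1,1)$ for every $0<r'<r$.*

*In particular, if $a$ is smooth near $\pm1$, then, with $\sup\emptyset=0$,*
$$\sup\{r\in(0,1):E_n(\chi_a)=O(n^{-r})\}=\sup\{r\in(0,1):a\in\mathcal B_r(-1,1)\}.$$

Part 1 is proved in Appendix A. Part 2 and Theorem 3.2 rest on one matrix inequality, which we now set up.

We use $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The singular values of a matrix are $\mathsf s_1\ge\mathsf s_2\ge\cdots$, and $\|\cdot\|_{S_\tau}$ is their $\ell^\tau$ quasi-norm.

Suppose $a$ is defined on $(-1,1)^{d-2}\times\mathbb R$ with $a_y\in L^2$. Call a compactly supported distribution $\Lambda(t,\mu')$ on $\mathbb R\times\mathbb R^{d-2}$ a *ridge density* of $a$ if
$$\langle a_{yy},\Theta\rangle=\Big\langle\Lambda,\ \int\Theta(x',t+\mu'\cdot x')\,dx'\Big\rangle\tag{3.1}$$
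for all Schwartz functions $\Theta$ supported in $|x'|_\infty\le1/2$. For $d=2$ this means $\Lambda=a''$.

Put $\delta=1/(4d)$, and fix a real $\kappa_0\in C_c^\infty(-\delta,\delta)$ equal to $1$ on $[-\delta/2,\delta/2]$. Let $\kappa'(t,\mu')$ be the tensor product of $m$ copies of $\kappa_0$, and let $V(\xi)=\frac1{2\pi}\int_\xi^\infty\hat\kappa_0$. For an integer $N\ge8$ and $K=\lfloor N/8\rfloor$, define
$$\mathbf V_N=\big(V(p-q)\big)_{p,q\in\{0,\dots,K\}},\qquad \mathbf A_N=\big(\widehat{\kappa'\Lambda}\,((N,0)+p-q)\big)_{p,q\in\{0,\dots,K\}^m}.$$

**Lemma 3.5.** *Let $a$ have a ridge density $\Lambda$. For all $M>0$, $n\ge0$, and $N\ge8$,*
$$\sum_{i>n}\mathsf s_i(\mathbf V_N\otimes\mathbf A_N)^2\le CN^{2d+1}E_n(\chi_a)^2+C_M(n+1)^4N^{-M},\tag{3.2}$$
*with constants independent of $n$ and $N$.*

The proof is in Appendix B.

Since $\kappa_0(0)=1$, the sequence $V(k)-\mathbf 1_{\{k\le0\}}$ is summable. Thus $\mathbf V_N$ differs by a matrix of bounded operator norm from the triangular matrix of ones. The latter has singular values $\big(2\sin\frac{(2i-1)\pi}{4K+6}\big)^{-1}\ge K/(\pi i)$. Hence there are $c,c_1>0$ with
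$$\mathsf s_i(\mathbf V_N)\ge cN/i\qquad\text{for }1\le i\le c_1N.\tag{3.3}$$

*Proof of Theorem 3.4, part 2.* We use two published theorems.

- **Petrushev** ([11]; [6, Ch. 12]). Let $\varepsilon_n(f)$ be the $L^2(-1,1)$ error of approximation by step functions with $n$ free breakpoints. For $0<r<1$ and $\tau=\tau(r)$, we have $f\in B^r_{\tau,\tau}$ if and only if $\sum n^{r\tau-1}\varepsilon_n(f)^\tau<\infty$.
- **Peller and Semmes** ([10, Ch. 6]; [13]). For $0<\tau<\infty$ and $h=\sum_{k\ge0}h_ke^{iky}$, we have $\|(h_{p+q})_{p,q\ge0}\|_{S_\tau}\asymp\|h\|_{B^{1/\tau}_{\tau,\tau}(\mathbb T)}$.

By Proposition 2.1, $\varepsilon_n(a')=O(n^{-r})$. The first theorem therefore settles the case $r'\le1/2$.

Now let $1/2<r'<\rho<r$ and $\tau=\tau(\rho)\in(2/3,1)$. By restricting to a square centered on the interface and dilating, it suffices to prove regularity near $y=0$. Extend $a$ by constants and put $f=\kappa_0a''$.

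The matrix $\mathbf V_N\otimes\mathbf A_N$ has order at most $N^2$. So (3.2) gives $\mathsf s_i\le CN^{5/2}i^{-r-1/2}$ for all $i$, and therefore
$$\|\mathbf V_N\|_{S_\tau}\|\mathbf A_N\|_{S_\tau}\le CN^{5/2}.$$
By (3.3), $\|\mathbf V_N\|_{S_\tau}\ge cN^{1/\tau}$ for large $N$. Thus $\|\mathbf A_N\|_{S_\tau}\le CN^{5/2-1/\tau}$.

Reversing the columns of $\mathbf A_N$ gives the matrix $(\hat f(N-K+p+q))_{0\le p,q\le K}$. Multiply it entrywise by $w((p+q)/K)$, where $w$ is smooth and supported in $[1/2,1]$. This increases the $S_\tau$ quasi-norm by a factor of at most $C\|w\|_{C^2}$. To see this, expand $w$ in a Fourier series on $[0,2]$. Each exponential acts by diagonal unitary matrices, the coefficients lie in $\ell^\tau$, and $\|\cdot\|_{S_\tau}^\tau$ is subadditive.

The resulting matrix, padded with zeros, is the full Hankel matrix of
$$h=\sum_k w(k/K)\hat f(N-K+k)e^{iky}.$$
The spectrum of $h$ lies in $[K/2,K]$, so the second theorem gives
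$$\|h\|_{L^\tau(\mathbb T)}\le CN^{5/2-2/\tau}=CN^{3/2-2\rho}.$$

Each high dyadic Littlewood–Paley block of the periodization of $f$ is a sum of boundedly many modulations of such functions and their conjugates. Hence $f\in B^{2\rho-3/2}_{\tau,\infty}$, and $a\in B^{2\rho+1/2}_{\tau,\infty}$ near $0$. Passing from $\tau(\rho)$ to $\tau(r')$ costs $\rho-r'$ derivatives, while $2(\rho-r')$ are available. This space therefore embeds in $\mathcal B_{r'}$. ∎

## 4. A test problem attaining the lower bound

This section proves Theorem 3.2.

### 4.1. The amplitude

Fix a nonzero $\varrho\in C_c^\infty(-\delta/2,\delta/2)$ with $\varrho\ge0$. For $N=8,16,32,\dots$, let
$$\omega_N(\mu')=e^{iN|\mu'|^2/4}\prod_q\varrho(\mu'_q),\qquad F_N(t,\mu')=N^{(d-2)/2}\varrho(t)e^{iNt}\omega_N(\mu'),$$
$$a_N(x',y)=\int F_N(y-\mu'\cdot x',\mu')\,d\mu',\qquad a=1+\varepsilon\sum_NN^{-1-s}\operatorname{Re}a_N .$$
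For $d=2$ there is no variable $\mu'$, and
$$a(y)=1+\varepsilon\varrho(y)\sum_{j\ge3}2^{-j(1+s)}\cos(2^jy).$$

The phase in $a_N$ is a nondegenerate quadratic in $\mu'$. Stationary phase gives $|\partial^ka_N|\le C_kN^{|k|}$ for every multi-index $k$, uniformly for bounded $x'$. Hence $a\in\mathcal C^{1+s}$, and $a>0$ for small $\varepsilon>0$. Moreover, $a=1$ when $|y|\ge1/4$ and $|x'|_\infty\le1$.

The series
$$\Lambda=\varepsilon\,\partial_t^2\sum_NN^{-1-s}\operatorname{Re}F_N$$
converges in distributions, as one sees by integrating by parts in $t$. It satisfies (3.1) term by term, and $\kappa'\Lambda=\Lambda$.

### 4.2. The singular values

Fix a large dyadic $N$. On $|\eta-N|\le N/8$, all terms of $\hat\Lambda(\eta,\xi')$ other than the one from $F_N$ contribute $O(N^{-\infty})$ in total. This notation means $O(N^{-M})$ for every $M$. Therefore
$$\mathbf A_N=-\tfrac\varepsilon2N^{d/2-s}\,\mathbf B_N+O(N^{-\infty}),$$
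where the entry of $\mathbf B_N$ at $p-q=(k,\xi')$ is $(1+k/N)^2\hat\varrho(k)\hat\omega_N(\xi')$.

The operator norm of $\mathbf B_N$ is bounded, because $\hat\varrho$ decays rapidly and $\omega_N$ is bounded. The sum $\sum_{\xi'}|\hat\omega_N(\xi')|^2$ over the integer lattice is a positive constant. On the support of $\omega_N$, each first derivative of its phase is at most $N/(16d)$ in modulus. Integration by parts then shows that the frequencies $|\xi'|_\infty>K/2$ contribute $O(N^{-\infty})$ to this sum.

Each difference $p-q$ with $|p-q|_\infty\le K/2$ occurs at least $(K/2)^m$ times. Hence $\|\mathbf B_N\|_{S_2}^2\ge cN^m$. Since $\mathbf B_N$ has bounded norm and order at most $N^m$, it has at least $c_2N^m$ singular values above a positive constant. So $\mathbf A_N$ has at least $c_2N^m$ singular values above $cN^{d/2-s}$.

### 4.3. The three lower bounds

Let $k$ be an integer with $1\le k\le c_1N$. By (3.3), $\mathbf V_N\otimes\mathbf A_N$ has at least $c_2kN^m$ singular values above $cN^{d/2+1-s}/k$. If $2n\le c_2kN^m$, the left side of (3.2) is therefore at least $cN^{2d+1-2s}/k$. For large $N$ the last term of (3.2) can be absorbed, and we obtain
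$$E_n(\chi_a)\ge cN^{-s}k^{-1/2}\qquad\text{whenever }2n\le c_2kN^m.$$

Taking $k=1$ and $N\asymp n^{1/m}$ gives $E_n\ge cn^{-s/(d-1)}$. Taking $k=\lfloor c_1N\rfloor$ and $N\asymp n^{1/d}$ gives $E_n\ge cn^{-(2s+1)/(2d)}$. Small $n$ are covered by monotonicity.

It remains to treat $r_*(s)=1$. Then $s>1$, so $a\in C^2$. Also $a_{yy}\not\equiv0$, since otherwise $a\equiv1$ and $E_2(\chi_a)=0$. Choose a box in $\Omega\cap\{x_1<0\}$ on which $|a_{yy}|\ge c$. For $v\in\mathcal M(2,n)$, each streamline of this box splits into at most $n+1$ intervals $I$ on which $v_y$ is constant. The squared derivative error on the streamline is at least $c\sum|I|^3\ge cn^{-2}$. Integrating over the streamlines gives $E_n\ge c/n$. ∎

## 5. Conclusion

For a constant velocity and a flat interface, the depth used in [4] can be lowered to two in every dimension, and the optimal exponent for amplitudes in $\mathcal C^{1+s}$ is $r_*(s)$. For $(d-1)/2<s<d-1/2$, cutting the amplitude costs a power of $n$ in the worst case. A second hidden layer with two neurons removes this cost.

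The lower bounds apply to every two-layer network, whatever the quadrature or optimizer. The upper bounds concern best approximation and say nothing about training. We have not determined the exact order at the two transition values, or whether Theorem 3.4 has an endpoint converse.

## Appendix A. The proofs of the upper bounds

Let $\mathcal S_0$ be the set of real Schwartz functions on $\mathbb R$ whose Fourier transforms have compact support in $\mathbb R\setminus\{0\}$. For an index $\lambda=(p,J,\nu,l)\in\{1,\dots,d\}\times\mathbb Z\times\mathbb Z^m\times\mathbb Z$, write $t=z_p$ and let $w\in\mathbb R^m$ collect the other coordinates. Set
$$\ell_\lambda(z)=2^Jt+\tfrac14\nu\cdot w-l,\qquad\varphi_\lambda=2^{J/2}\varphi\circ\ell_\lambda,\qquad W_\lambda=1+|\partial_y\ell_\lambda|.$$
We write $\langle u\rangle=1+|u|$.

**Lemma A.1.** *Let $\theta\in L^2(\mathbb R)$ satisfy $|\hat\theta(\eta)|\le C\min\{|\eta|^d,|\eta|^{-1}\}$. For fixed $p$,*
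$$\Big\|\sum c_\lambda\theta_\lambda\Big\|_{L^2(\mathbb R\times(-2,2)^m)}\le C\|c\|_{\ell^2}.$$

*Proof.* Let $G_J$ be the part of the sum at level $J$, and put $A_{J\nu}(\eta)=\sum_lc_\lambda e^{-il\eta}$. The Fourier transform in $t$ is
$$\hat G_J(2^J\eta,w)=2^{-J/2}\hat\theta(\eta)\sum_\nu A_{J\nu}(\eta)e^{i\eta\nu\cdot w/4}.$$
By Parseval's identity on period cubes, the last sum has squared $L^2((-2,2)^m)$ norm at most $C(1+|\eta|^{-1})^m\sum_\nu|A_{J\nu}(\eta)|^2$.

Put $h(\eta)=\max\{|\eta|,|\eta|^{-1}\}^{1/2}$. Then $h\,|\hat\theta|^2(1+|\eta|^{-1})^m\le C\langle\eta\rangle^{-3/2}$. Since the $A_{J\nu}$ are $2\pi$-periodic,
$$\iint h(2^{-J}\eta)\,|\hat G_J(\eta,w)|^2\,dw\,d\eta\le C\sum_{\nu,l}|c_\lambda|^2.$$
Finally, $\sum_Jh(2^{-J}\eta)^{-1}\le C$, so the Cauchy–Schwarz inequality in $J$ finishes the proof. ∎

**Lemma A.2.** *Let $\varphi\in\mathcal S_0$, $r>0$, $r\neq1$, and $U=\sum c_\lambda\varphi_\lambda$. Suppose that for each $k$, the $k$th largest of the numbers $W_\lambda|c_\lambda|$ is at most $k^{-r-1/2}$. Then $E_n(U)\le Cn^{-\min\{r,1\}}$.*

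*Proof.* *Step 1: a spline expansion of $\varphi$.* Let $\theta$ be the difference of $\sigma$ of order $d+2$, so that
$$\hat\theta(\eta)=-\eta^{-2}(1-e^{-i\eta})^{d+2}.$$
It uses $d+3$ neurons, and Lemma A.1 applies to $\theta$ and $\theta'$.

Choose $i_0\ge0$ with $\operatorname{supp}\hat\varphi\subset(-2^{i_0},2^{i_0})$. For $i\ge i_0$ put $P_i(\eta)=\sum_{k\in\mathbb Z}\widehat{\varphi''}(\eta-2\pi2^ik)$, and put $P_{i_0-1}=0$. The inverse Fourier transforms of $-\eta^{-2}P_i$ converge to $\varphi$ in $H^1(\mathbb R)$. Define $b_{ik}$ by
$$\sum_kb_{ik}e^{-ik\xi}=2^{-i}\,\frac{(P_i-P_{i-1})(2^i\xi)}{(1-e^{-i\xi})^{d+2}},$$
where $i$ in the exponentials is the imaginary unit. The right side is smooth and $2\pi$-periodic. For $i>i_0$ it is supported within $2^{i_0-i}$ of $\pi+2\pi\mathbb Z$, and its $M$th derivative is $O(2^{i(M-1)})$. Hence
$$\varphi(u)=\sum_{i\ge i_0}\sum_kb_{ik}\theta(2^iu-k),\qquad|b_{ik}|\le C4^{-i}\langle2^{-i}k\rangle^{-4}.$$

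*Step 2: finite sums.* Suppose $U$ has $D$ terms and $\|Wc\|_{\ell^2}=A$. For $q\in\mathbb Z$, let $U_{iq}$ be obtained from $U$ by replacing $\varphi$ with
$$\sum_{2^iq\le k<2^i(q+1)}b_{ik}\theta(2^i\cdot-k).$$
It has at most $C2^iD$ neurons. It is a combination of the functions $\theta_{(p,J+i,2^i\nu,2^il+k)}$, whose indices are distinct. The coefficients are $2^{-i/2}b_{ik}c_\lambda$, and the weights are at most $2^iW_\lambda$. Lemma A.1 gives
$$\|U_{iq}\|_{\boldsymbol\beta}\le CA2^{-i}\langle q\rangle^{-4}.$$
Keeping the terms with $2^i\langle q\rangle^2\le R$ uses at most $CDR$ neurons and leaves an error of at most $CA/R$. Writing $E_x=E_{\lfloor x\rfloor}$, we get
$$E_x(U)\le CA\min\{1,D/x\}\qquad\text{for all real }x>0.$$

*Step 3: allocation.* Group the terms of rank in $[2^j,2^{j+1})$ into $U_j$, so that $D\le2^j$ and $A\le2^{-jr}$. Put $\epsilon=|1-r|/2$.

If $r<1$, allot $x_j=cn(2^j/n)^\epsilon$ neurons to $U_j$ when $2^j\le n$, and discard the other groups. If $r>1$, allot $x_j=cn2^{-j\epsilon}$. For small $c$ we have $\sum x_j\le n$. The errors from Step 2 sum to $Cn^{-\min\{r,1\}}$. ∎

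Let $\Sigma=\{1/2\le|\eta|\le3\}$. Fix an even $\varphi\in\mathcal S_0$ with $\hat\varphi=1$ on $\Sigma$ and $\operatorname{supp}\hat\varphi\subset(-\pi,\pi)$.

We say that $F$ has *size $A$* with respect to a list of operators if, for each $k\ge0$, every product of $k$ of them maps $F$ to a function of $L^2$ norm at most $C_kA$. The constants below may depend on the $C_k$.

**Lemma A.3.** *Fix $p$ and $J$, numbers $T,K_1,\dots,K_m\ge1$, and a point $(t^0,w^0)$. Let $F$ be a real Schwartz function that vanishes for $|w|_\infty\ge2$ and has $t$-spectrum in $2^J\Sigma$. Suppose $F$ has size $A$ with respect to*
$$2^J(t-t^0)/T,\qquad K_q(w_q-w_q^0)/T,\qquad K_q^{-1}\partial_{w_q}\quad(1\le q\le m).$$
*Then $F=\sum_{\nu,l}c_\lambda\varphi_\lambda$ on $\Omega$, and for every $r>0$,*
$$\big\|\langle(\nu_q/K_q)_q\rangle\,c_\lambda\big\|_{\ell^{\tau(r)}}\le C_rA\,(TK_1\cdots K_m)^r .$$

*Proof.* For $\eta\in\Sigma$, take the $t$-Fourier transform of $F$ at $2^J\eta$ and expand it in a Fourier series in $w$ of period $8\pi/|\eta|>4$. For $|w|_\infty<2$ this gives
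$$F=\sum_\nu f_\nu(2^Jt+\tfrac14\nu\cdot w),\qquad\hat f_\nu(\eta)=2^J\Big(\frac{|\eta|}{8\pi}\Big)^m\hat F(2^J\eta,\tfrac14\eta\nu).$$
By the sampling theorem, $f_\nu=\sum_lf_\nu(l)\varphi(\cdot-l)$. Thus the expansion holds with $c_\lambda=\int F\varphi^*_\lambda$, where $\varphi^*\in\mathcal S_0$ has Fourier transform $(|\eta|/8\pi)^m\hat\varphi$.

Put $u_\nu=2^Jt^0+\frac14\nu\cdot w^0$. If $\psi\in\mathcal S_0$ has antiderivative $\Psi\in\mathcal S_0$, then
$$\nu_q\int G\psi_\lambda=-4\int(\partial_{w_q}G)\,\Psi_\lambda .$$
We also have
$$l-u_\nu=2^J(t-t^0)+\tfrac14\nu\cdot(w-w^0)-\ell_\lambda,$$
and $u\psi(u)\in\mathcal S_0$.

By these identities, $c_\lambda$ times any monomial in $\nu_q/K_q$ and $(l-u_\nu)/T$ is a finite sum, with bounded coefficients, of terms $\int G\psi_\lambda$. Here $\psi\in\mathcal S_0$, and $G$ arises from $F$ through the listed operators. The dual form of Lemma A.1 gives, for each $M$,
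$$\sum\langle(\nu_q/K_q)_q\rangle^{2M}\langle(l-u_\nu)/T\rangle^{2M}|c_\lambda|^2\le C_MA^2 .$$
Hölder's inequality with $M$ large finishes the proof, since $1/\tau(r)-1/2=r$. ∎

The next lemma isolates the cost of the cut.

**Lemma A.4.** *Let $j\in\mathbb Z$, $K=\max\{1,2^j\}$, $T\ge1$, and $\bar z^0\in\mathbb R^m$, with $\bar z^0=0$ if $j<0$. Let $b(\bar z)$ be a real Schwartz function whose spectrum in one variable $z_p$ lies in $2^j\Sigma$. Suppose $b$ has size $A$ with respect to $2^j(z_q-z_q^0)/T$ and $2^{-j}\partial_{z_q}$ for $2\le q\le d$. Then $\chi_b=\sum c_\lambda\varphi_\lambda$ on $\Omega$, where for every $r>0$ with $r\neq1/2$,*
$$\|Wc\|_{\ell^{\tau(r)}}\le C_rAK\,(TK^{m-1})^r\,K^{(r-1/2)_+}.$$
*The uncut function $b$ has such an expansion without the last factor, for every $r>0$.*

*Proof.* A Littlewood–Paley decomposition gives $\mathbf 1_{\{x_1<0\}}=\sum_{k\ge0}h_k$ in $L^2(-1,1)$. Here $h_0$ is smooth, and $h_k=h(2^k\cdot)$ for $k\ge1$, where $h\in\mathcal S_0$ has spectrum in $\Sigma$. The series $\sum h_kb$ converges to $\chi_b$ in the graph norm.

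Multiply $h_kb$ by a fixed smooth cutoff in $w$ that equals $1$ on $[-1,1]^m$ and is supported in $(-2,2)^m$. Apply Lemma A.3 with center $(0,\bar z^0)$ and the following choices.

- If $2^k\le K$, take $t=z_p$ and $J=j$. Take $K_q=2^k$ for the variable $x_1$, and $K_q=K$ for the others.
- If $2^k>K$, take $t=x_1$, $J=k$, and all $K_q=K$.

In both cases the size is $A2^{-k/2}$, and $W_\lambda\le CK\langle(\nu_q/K_q)_q\rangle$. So the $k$th term has weighted coefficient quasi-norm at most
$$CAK\,2^{-k/2}\big(TK^{m-1}\min\{2^k,K\}\big)^r.$$
Summing the $\min\{\tau(r),1\}$th powers over $k$ gives the claim. For the uncut function, use only $k=0$ with $h_0=1$. ∎

*Proof of Theorem 3.1.* Normalize $a$ and extend it to a function supported in $(-2,2)^m$. A smooth homogeneous partition of frequency space gives
$$a=\sum_{j\in\mathbb Z}\sum_{p=2}^da_{jp}\quad\text{in }H^1,$$
where $a_{jp}$ is real with spectrum in $\{|\xi|_\infty\le3\cdot2^j,\ \xi_p\in2^j\Sigma\}$. The convolution kernels are dilates of Schwartz functions with all moments zero. Hence, for all $M$ and all multi-indices $k$,
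$$|\partial^ka_{jp}|\le C2^{j(|k|-1-s)}\langle\bar z\rangle^{-M}\quad(j\ge0),\qquad|\partial^ka_{jp}|\le C2^{j(|k|+m)}\langle2^j\bar z\rangle^{-M}\quad(j<0).$$

Apply Lemma A.4 with $(A,T)=(2^{-j(1+s)},2^j)$ for $j\ge0$, and with $(A,T)=(2^{jm/2},1)$ for $j<0$. For every $r\ne1/2$, the coefficients $c^{(j)}$ at level $j$ satisfy
$$\|Wc^{(j)}\|_{\ell^{\tau(r)}}\le C_r2^{j(\alpha(r)-s)}\quad(j\ge0),\qquad\|Wc^{(j)}\|_{\ell^{\tau(r)}}\le C_r2^{jm/2}\quad(j<0).$$

The solution of $\alpha(r_0)=s$ is $r_0=\min\{s/m,(2s+1)/(2d)\}$. By hypothesis $r_0\notin\{1/2,1\}$. So $\alpha$ is affine, with some slope $D\in\{m,d\}$, on an interval $[r_0-\epsilon,r_0+\epsilon]\subset(0,\infty)\setminus\{1/2\}$.

Given $k\ge1$, choose $j_0\ge0$ with $2^{Dj_0}\asymp k$. Then
$$\Big\|\sum_{j\le j_0}Wc^{(j)}\Big\|_{\ell^{\tau(r_0+\epsilon)}}\le Ck^\epsilon,\qquad\Big\|\sum_{j>j_0}Wc^{(j)}\Big\|_{\ell^{\tau(r_0-\epsilon)}}\le Ck^{-\epsilon}.$$
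The $k$th largest entry in modulus of each sum is therefore at most $Ck^{-r_0-1/2}$. The same bound holds for the $(2k-1)$th largest entry of their total. Lemma A.2 gives the first estimate.

For the second, use the uncut version of Lemma A.4, in which $\alpha(r)$ becomes $mr$. Then restrict the resulting network to a suitable value of $x_1$. The excluded values of $s$ follow by lowering $s$. ∎

*Proof of Theorem 3.4, part 1.* Extend $a$ to $\mathbb R$ and expand it in Meyer wavelets [7, 14]:
$$a=a_{\rm low}+\sum_{j\ge0,\,l}d_{jl}2^{j/2}\psi(2^jy-l),\qquad\operatorname{supp}\hat\psi\subset\{2\pi/3\le|\eta|\le8\pi/3\}.$$
The smooth part $a_{\rm low}$ contributes $O(n^{-1})$ by Theorem 3.1. With $\tau=\tau(r)$, membership in $\mathcal B_r$ gives
$$\sum_{j,l}\big(2^{j(1+(r-1/2)_+)}|d_{jl}|\big)^\tau<\infty.\tag{A.1}$$

If $r>1/2$, apply Lemma A.4 to each term, at level $j+2$ with $T=1$ and $A=|d_{jl}|$. Since $\tau<1$, (A.1) shows that the total weighted coefficient sequence lies in $\ell^\tau$. Lemma A.2 applies.

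If $r<1/2$, let $\tilde\psi\in\mathcal S_0$ have Fourier transform $-i\operatorname{sgn}(\eta)\hat\psi(\eta)$. For $|x|<1$ and $\eta\in\operatorname{supp}\hat\psi$ we have $|\eta x|/4<\pi$. The Fourier series of the square wave, evaluated at $|\eta|x/4$, gives
$$\mathbf 1_{\{x<0\}}\psi(u)=\frac12\psi(u)-\frac1\pi\sum_{\nu\in\mathbb Z\text{ odd}}\frac1\nu\,\tilde\psi\big(u+\tfrac14\nu x\big)\quad\text{in }L^2((-1,1)\times\mathbb R).$$
Substitute $u=2^jy-l$. The resulting weighted coefficients are bounded by $C2^j|d_{jl}|/\langle\nu\rangle$. They lie in $\ell^\tau$ by (A.1), because $\tau>1$. Apply Lemma A.2 once with $\psi$ and once with $\tilde\psi$. ∎

## Appendix B. The proof of Lemma 3.5

Let $H$ be the Heaviside function and $\Omega'=[-3/4,3/4]^d$. We first control cancellation between large weights; compare [16, §2.1].

**Lemma B.1.** *Let $f=c_0+\sum_{i=1}^nc_iH(\theta_i\cdot z-b_i)$ with $|\theta_i|=1$. Let $G$ be an odd Lipschitz function on $S^{d-1}\times\mathbb R$ that vanishes whenever the hyperplane $\theta\cdot z=b$ misses $\Omega'$. Then*
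$$\Big|\sum_{i=1}^nc_iG(\theta_i,b_i)\Big|\le Cn^2\operatorname{Lip}(G)\,\|f\|_{L^1(\Omega)}.$$

*Proof.* Note that $\sup|G|\le C\operatorname{Lip}(G)$. A fixed finite even partition of unity reduces the claim to the case where $G$ is supported near one hyperplane meeting $\Omega'$. Choose orthonormal coordinates $(X,Y)$, centered at a point of $\Omega'$, in which that hyperplane is $Y=0$. We may assume that the cylinder $\{|X|\le\epsilon,\ |Y|\le2\epsilon\}$ lies in $\Omega$, and that the hyperplanes in the support of $G$ are graphs with $|Y|<\epsilon$ over $|X|\le\epsilon$.

Hyperplanes parallel to the $Y$ axis have $G=0$ and contribute constants on lines $X=\mathrm{const}$. Write the others as $Y=Y_i(X)=t_i+\mu_i\cdot X$, oriented upward. Reorientation changes the signs of both $c_i$ and $G_i=G(\theta_i,b_i)$, so the sum is unchanged. As a function of $(t,\mu)\in\mathbb R^d$, $G$ has Lipschitz constant at most $C\operatorname{Lip}(G)$.

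For each pair $i,j$ and each $h>0$, the inequality
$$|Y_i(X)-Y_j(X)|\ge h\,(|t_i-t_j|+|\mu_i-\mu_j|)$$
fails on a fraction at most $Ch$ of the ball $|X|\le\epsilon$. Take $h=cn^{-2}$ with $c$ small. By Markov's inequality there is an $X$ for which all these inequalities hold and $\|f(X,\cdot)\|_{L^1(-2\epsilon,2\epsilon)}\le C\|f\|_{L^1(\Omega)}$.

Let $\phi$ be the piecewise linear function on $[-2\epsilon,2\epsilon]$ that vanishes at the endpoints and equals $G_i$ at each $Y_i(X)$ in this interval. Then $|\phi'|\le Cn^2\operatorname{Lip}(G)$, and
$$\sum c_iG_i=-\int f(X,Y)\,\phi'(Y)\,dY.\qquad∎$$

*Proof of Lemma 3.5.* All error terms below are uniform over
$$\zeta=(\eta,\xi_1,\xi')\in Z_N:=(N,0)+\{-K,\dots,K\}^d.$$

*Step 1: test functions.* Parametrize the hyperplane $y=t+\mu\cdot x$ by $\lambda=(t,\mu)\in\mathbb R^d$. Let $\kappa(\lambda)$ be the tensor product of $d$ copies of $\kappa_0$. Define $\kappa_N$ in the same way after multiplying $\hat\kappa_0$ by a dilate of a fixed smooth cutoff. This dilate takes values in $[0,1]$, equals $1$ on $[-K/2,K/2]$, and is supported in $[-K,K]$. Then $\kappa_N-\kappa=O(N^{-\infty})$ in every Schwartz seminorm.

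Put $P_\zeta=\kappa_Ne^{-i\zeta\cdot\lambda}$ and
$$\Psi_\zeta(x,y)=(2\pi)^{-d}\int|\omega|^m\hat P_\zeta(\omega,\omega x)\,e^{i\omega y}\,d\omega .$$
The integrand vanishes unless $3N/4\le-\omega\le5N/4$ and $|x|_\infty\le1/3$. Substituting $\omega x$ for $x$ and using Fourier inversion, we find
$$\int\Psi_\zeta(x,t+\mu\cdot x)\,dx=P_\zeta(t,\mu).\tag{B.1}$$
Comparing Fourier transforms in $y$ also gives
$$\Psi_\zeta(x,y)=(2\pi)^{-m}\int\big((i\partial_t)^mP_\zeta\big)(y-\mu\cdot x,\mu)\,d\mu.$$
For $|x|_\infty\le1/2$ and $|y|\ge1/2$, the points $(y-\mu\cdot x,\mu)$ avoid $\operatorname{supp}\kappa$. Fix a smooth $\vartheta(y)$ that equals $1$ on $[-1/2,1/2]$ and is supported in $[-3/4,3/4]$. Then
$$(1-\vartheta)\Psi_\zeta=O(N^{-\infty})\quad\text{and}\quad\vartheta'\Psi_\zeta=O(N^{-\infty})\tag{B.2}$$
in every Schwartz seminorm.

For $u$ of finite graph norm, define
$$\mathcal T u(\zeta)=-\int_\Omega u_y\,\partial_y(\vartheta\Psi_\zeta)\,dz.$$

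*Step 2: stability.* We claim that
$$\sum_{\zeta\in Z_N}|\mathcal Tu(\zeta)|^2\le CN^{d+1}\|u_y\|^2_{L^2(\Omega)}.\tag{B.3}$$
The term containing $\vartheta'$ is covered by (B.2). Let $F(x,\omega)=\int\vartheta u_ye^{i\omega y}dy$, with $u_y$ extended by zero. Define $\Phi(\omega,\upsilon)=\omega F(\upsilon/\omega,\omega)$ for $3N/4\le-\omega\le5N/4$, and $\Phi=0$ otherwise. By Plancherel's theorem,
$$\|\Phi\|_{L^2(\mathbb R^d)}^2\le CN^{m+2}\|u_y\|_{L^2(\Omega)}^2.$$
The remaining term of $\mathcal Tu(\zeta)$ has modulus at most $\int|\hat\kappa(\zeta+\cdot)|\,|\Phi|$. Since $\hat\kappa$ decays rapidly, the Cauchy–Schwarz inequality and summation over $\zeta$ prove (B.3).

*Step 3: networks.* Let $v\in\mathcal M(2,n)$. We can write $v_y=c_0+\sum_ic_iH(\theta_i\cdot z-b_i)$ with at most $n$ terms, where each unit normal has last component $\theta_{i,d}>0$. Let $\mathcal R$ be the Radon transform. Then
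$$\mathcal Tv(\zeta)=\sum_ic_i\,\theta_{i,d}\,\mathcal R(\vartheta\Psi_\zeta)(\theta_i,b_i).$$

With $\lambda=\lambda(\theta,b)=(b,-\theta_1,\dots,-\theta_m)/\theta_d$, define
$$G(\theta,b)=\theta_d\,\mathcal R(\vartheta\Psi_\zeta)(\theta,b)-\operatorname{sgn}(\theta_d)\,\kappa(\lambda)e^{-i\zeta\cdot\lambda},$$
and put $G=0$ when $\theta_d=0$. This function is odd and vanishes on hyperplanes that miss $\Omega'$. By (B.1),
$$G=-\theta_d\,\mathcal R\big((1-\vartheta)\Psi_\zeta\big)+\operatorname{sgn}(\theta_d)\,(\kappa_N-\kappa)(\lambda)\,e^{-i\zeta\cdot\lambda}.$$
The first derivatives of $\lambda(\theta,b)$ are bounded by a polynomial in $|\lambda|$, and $|\lambda|\to\infty$ as $\theta_d\to0$. Together with (B.2), this gives $\operatorname{Lip}(G)=O(N^{-\infty})$. With $\lambda_i=\lambda(\theta_i,b_i)$, Lemma B.1 yields
$$\mathcal Tv(\zeta)=S(\zeta)+O\big(n^2N^{-\infty}\|v_y\|_{L^2(\Omega)}\big),\qquad S(\zeta)=\sum_ic_i\kappa(\lambda_i)e^{-i\zeta\cdot\lambda_i}.\tag{B.4}$$

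*Step 4: the cut amplitude.* By (B.2), $\mathcal T\chi_a(\zeta)=\langle a_{yy},\Theta\rangle+O(N^{-\infty})$, where $\Theta=\int_{x_1<0}\Psi_\zeta\,dx_1$. Since $\omega<0$, the substitution $\upsilon=\omega x$ gives
$$\int\Theta(x',t+\mu'\cdot x')\,dx'=(2\pi)^{-d}\int_{\upsilon_1>0}\hat\kappa_N\big((\omega,\upsilon)+\zeta\big)\,e^{i(\omega t+\upsilon'\cdot\mu')}\,d\omega\,d\upsilon .$$
The function $\kappa_N$ is a tensor product. So the right side equals $V(\xi_1)\,\kappa'(t,\mu')\,e^{-i(\eta t+\xi'\cdot\mu')}$, up to $O(N^{-\infty})$ in every $C^k$ norm. The distribution $\Lambda$ has finite order, and (3.1) gives
$$\mathcal T\chi_a(\zeta)=V(\xi_1)\,\widehat{\kappa'\Lambda}(\eta,\xi')+O(N^{-\infty}).\tag{B.5}$$

*Step 5: rank.* Let $v$ run through a minimizing sequence for $E_n(\chi_a)$, with $v=0$ if $n=0$. We may assume $\|v_y\|_{L^2(\Omega)}\le2\|\chi_a\|_{\boldsymbol\beta}+1$. The matrix
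$$\mathbf S=\big(S((N,0)+p-q)\big)_{p,q\in\{0,\dots,K\}^d}$$
has rank at most $n$, because each exponential contributes rank one. Up to the order of the indices, the corresponding matrix of the main term in (B.5) is $\mathbf V_N\otimes\mathbf A_N$.

Each $\zeta\in Z_N$ occurs in at most $N^d$ entries. Applying (B.3) to $\chi_a-v$ and using (B.4) and (B.5), we obtain
$$\|\mathbf V_N\otimes\mathbf A_N-\mathbf S\|_{S_2}^2\le CN^{2d+1}\|\chi_a-v\|_{\boldsymbol\beta}^2+C_M(n+1)^4N^{-M}.$$
By the Eckart–Young theorem, the left side is at least $\sum_{i>n}\mathsf s_i(\mathbf V_N\otimes\mathbf A_N)^2$. Passing to the limit along the minimizing sequence proves (3.2). ∎
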